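# Geometry of ReLU Reinforcement Learning: The Attained Dimension Is Superlinear in the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide neural policies are thought to confine an agent to a set of states whose dimension is linear in the action dimension $d_a$. For smooth activations, Tiwari, Gottesman and Konidaris (2025) obtain dimension $2d_a+1$ with an $O(\delta^3)$ remainder over a time $\delta$. We determine how far this picture extends to ReLU. Consider an infinitely wide ReLU policy of any depth, after arbitrary training in the kernel regime, in a generic control-affine environment with $d_s$ state variables. For every $q>7/2$, the least dimension that approximates the attained states to $O(\delta^q)$ is exactly $\min\{d_s,N(q)\}$, where $N(q)$ counts weighted Lyndon words. Dimension $2d_a+1$ achieves error $\delta^{9/2}$ and no better, and error $o(\delta^5)$ needs order $d_a^2$ dimensions. In general $N(q)$ has degree $\lceil 2q/5\rceil-1$ in $d_a$ and grows exponentially in $q$. For two-layer networks at initialisation, this behaviour sets in at width $1/\delta$. Under Ornstein–Uhlenbeck exploration, the pair $(2d_a+1,\delta^3)$ is optimal in both entries when $d_a\ge2$, for every locally Lipschitz policy.

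## 1 Introduction

Reinforcement learning (RL) succeeds in control tasks with many state variables and comparatively few actuators. One explanation is the manifold hypothesis, under which the states an agent visits lie close to a low-dimensional set. To use this hypothesis, one needs to know how many dimensions a given accuracy costs.

Tiwari, Gottesman and Konidaris (2025), abbreviated TGK, gave a local answer for wide, linearised, two-layer GeLU policies trained by policy gradients. Up to an $O(\delta^3)$ remainder, the states attained within time $\delta$ concentrate around a manifold of dimension at most $2d_a+1$. They chose GeLU as a smooth substitute for ReLU, and left other activations, deeper networks and stochastic rollouts open.

Their argument truncates a Lie series. For a smooth policy, each further term involves one more time derivative of the action. Accuracy $\delta^q$ therefore costs at most $qd_a+1$ dimensions, which suggests that linear dependence on $d_a$ is a general law. Control theory suggests a possible obstruction: sufficiently irregular controls move the state along Lie brackets, and the number of brackets is superlinear in $d_a$.

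We show that a deterministic, time-invariant ReLU policy is already irregular enough. At infinite width, its action along a short rollout is an affine function of time plus a small term that behaves like integrated Brownian motion. This term excites every Lie bracket, each at its own scale. Training in the kernel regime cannot remove it, whatever the reward, critic or sampling scheme.

We obtain a lower bound in every smooth environment and an upper bound that matches it generically. The dimension $2d_a+1$ survives the passage to ReLU, with the improved error $\delta^{9/2}$. The linear law does not survive. The best error exponent of a $k$-dimensional model grows only like $\log k$.

## 2 Background and Mathematical Preliminaries

### 2.1 Continuous-Time Reinforcement Learning

An *environment* is a control-affine system

$$\dot s_t=g(s_t)+\sum_{i=1}^{d_a}h_i(s_t)u_i(t),\qquad s_0=s, \tag{1}$$

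with $C^\infty$ vector fields on $\mathbb R^{d_s}$, where $d_s\ge2$. We write $X_0=g$ and $X_i=h_i$, and $h$ is the matrix with columns $h_i$. Rollouts are stopped on leaving the unit ball around $s$.

The *attained state* is $S_\delta=s_{\delta U}$, where $U$ is uniform on $(0,1)$ and independent of everything else. Limits are taken as $\delta\to0$. The notation $O_P(\delta^q)$ means bounded in probability after division by $\delta^q$.

### 2.2 Manifolds and Accuracy

A sufficiently long curve passes close to every point of a ball. Any lower bound must therefore limit the complexity of the approximating set.

**Definition 1.** A *$k$-dimensional model* is a deterministic family of sets $M_\delta\subset\mathbb R^{d_s}$ of dimension at most $k$, of either of the following kinds.

1. The $M_\delta$ are semialgebraic. The number and degrees of their defining polynomials are bounded, and the coefficients depend arbitrarily on $\delta$.
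2. Every $M_\delta$ equals one properly embedded $C^\infty$ submanifold.

We write $\dim_q(s)$ for the least $k$ such that some $k$-dimensional model has $\operatorname{dist}(S_\delta,M_\delta)=O_P(\delta^q)$.

The set constructed by TGK, a linear span added to a parabola, is of the first kind. So is the range of a ReLU decoder of fixed size with $k$ latent variables.

### 2.3 Vector Fields, Lie Brackets and Weights

Fix $\gamma\in\{3/2,5/2\}$. In the ordered alphabet $0<1<\dots<d_a$, give the letter $0$ weight $1$ and every other letter weight $\gamma$. The weight $\|w\|$ of a word, or of an iterated bracket, is the sum of the weights of its letters. Let $r(q,s)$ be the dimension spanned at $s$ by the iterated brackets of $X_0,\dots,X_{d_a}$ of weight less than $q$. The fields themselves count as brackets.

A *Lyndon word* is a nonempty word that is lexicographically smaller than all its proper rotations. These words index a basis $\beta_1,\beta_2,\dots$ of the free Lie algebra, in which each $\beta_k$ is a bracketing of its word (Reutenauer, 1993). We order the basis so that the weights satisfy $\omega_1\le\omega_2\le\cdots$. Witt's formula gives

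$$N(q):=\#\{k:\omega_k<q\}=\sum_{\substack{i,j\ge0\\0<i+\gamma j<q}}\frac1{i+j}\sum_{p\mid\gcd(i,j)}\operatorname{Mob}(p)\binom{(i+j)/p}{j/p}d_a^{\,j/p}, \tag{2}$$

where $\operatorname{Mob}$ is the Möbius function.

An environment is *generic* if the vector fields $X_{\beta_1},\dots,X_{\beta_{d_s}}$ are linearly independent at almost every state.

**Lemma 1.**

(i) For fixed $q>\gamma$, $N(q)$ is a polynomial in $d_a$ of degree $\lceil q/\gamma\rceil-1$.

(ii) For fixed $d_a$, let $\lambda>1$ solve $\lambda^{-1}+d_a\lambda^{-\gamma}=1$. Then $N(q)=\lambda^{q+o(q)}$ and $\omega_k\sim\log_\lambda k$.

(iii) There is a degree $D=D(d_s,d_a)$ such that adding Lebesgue-almost any polynomial vector fields of degree at most $D$ makes a given environment generic.

The proof is in Appendix A.

## 3 Model for Wide ReLU Policies

### 3.1 Parameterisation

We provide a bias by using the input $\hat x=(x,1)$, as TGK suggest. Their two-layer network, with ReLU in place of GeLU, is initially

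$$f^0_n(x)=\frac1{\sqrt n}\sum_{k=1}^nC_k\,(W_k\cdot\hat x)_+ . \tag{3}$$

All entries are independent. Those of $C_k\in\mathbb R^{d_a}$ are uniform on $(-1,1)$, and those of $W_k$ are $\mathcal N(0,1/d_s)$.

At infinite width we allow any number $L\ge1$ of hidden layers. Let $\theta_0=\theta(x,y)\in[0,\pi)$ be the angle between $\hat x$ and $\hat y$, and set

$$\cos\theta_{l+1}=\frac{\sin\theta_l+(\pi-\theta_l)\cos\theta_l}{\pi}.$$

The covariance and neural tangent kernels are (Cho and Saul, 2009; Jacot et al., 2018)

$$K(x,y)=c\,|\hat x||\hat y|\cos\theta_L,\qquad 
\Theta(x,y)=|\hat x||\hat y|\sum_{l=0}^Lc_l\cos\theta_l\prod_{j=l}^{L-1}\Big(1-\frac{\theta_j}\pi\Big).$$

Here $c>0$ and $c_l\ge0$, with $c_l=0$ for a frozen layer. The initial policy $f^0$ has $d_a$ independent centred Gaussian coordinates with covariance $K$.

### 3.2 Policy Gradient Training

**Definition 2.** A *trained ReLU policy* is a random function

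$$f=f^0+T,\qquad T(x)=\int\Theta(x,y)\,\mu(dy), \tag{4}$$

where $\mu$ is a random $\mathbb R^{d_a}$-valued measure that almost surely has finite total variation and compact support. The measure may depend on $f^0$ in any way.

This covers the infinite-width limits of the updates used by TGK. Let $\Phi$ be the Jacobian of (3) in the weights $W$. With step size $\eta$ and batch size $B$, their linearised policy is

$$f_n^0+\int\Phi(\cdot)\Phi(y)^\top\mu_n(dy),$$

where $\mu_n$ puts mass $(\eta/B)\nabla_aQ$ at each sampled state. Suppose the total variation and support radius of $\mu_n$ are bounded in probability. This holds, for example, after $\tau/\eta$ steps with bounded states and critic gradients. Then $(f_n^0,\mu_n)$ is tight. The uniform law of large numbers for pairs of half-spaces gives $\Phi(x)\Phi(y)^\top\to\Theta(x,y)I$ locally uniformly, with $L=1$ and $c_1=0$. Since $\Theta$ is continuous, every limit in law has the form (4). The critic need not be accurate.

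## 4 Main Result: The Dimension of Locally Attained States

**Theorem 1.** Let $f$ be a trained ReLU policy, let $u(t)=f(s_t)$, and take $\gamma=5/2$. In every environment, the following hold for Lebesgue-almost every start state $s$.

**(a)** For every $q>7/2$, we have $\dim_q(s)\le\min\{d_s,N(q)\}$. The model can be chosen to depend only on $g,h,s,q$.

**(b)** Suppose the brackets of weight at most $\omega$ span more than $k$ dimensions at $s$. Then, for every $k$-dimensional model and every $\varepsilon_\delta\to0$,

$$\Pr\big(\operatorname{dist}(S_\delta,M_\delta)\le\varepsilon_\delta\,\delta^\omega\big)\longrightarrow0 .$$

In particular, $\dim_q(s)\ge r(q,s)$.

**(c)** If the environment is generic, then for every $q>7/2$,

$$\dim_q(s)=\min\{d_s,N(q)\}.$$

In a generic environment, the best error of a $k$-dimensional model is therefore of order exactly $\delta^{\omega_{k+1}}$ whenever $2d_a+1\le k<d_s$. The first values of (2) are as follows.

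| Accuracy exponent $q$ | Dimension $N(q)$ |
|---|---|
| $(7/2,\,9/2]$ | $2d_a+1$ |
| $(9/2,\,5]$ | $3d_a+1$ |
| $(5,\,11/2]$ | $3d_a+1+\binom{d_a}2$ |
| $(11/2,\,6]$ | $4d_a+1+\binom{d_a}2$ |
| $(6,\,13/2]$ | $4d_a+1+\binom{d_a}2+d_a^2$ |

By Lemma 1, an exponent $q=(1+o(1))\log_\lambda d_s$ already requires all $d_s$ dimensions. This is true even with a single action.

The same method applies to Ornstein–Uhlenbeck exploration, the noise used in DDPG (Lillicrap et al., 2016).

**Theorem 2.** Let $f$ be any random locally Lipschitz policy, such as a trained GeLU network. Let $u(t)=f(s_t)+\nu_t$, where $\nu$ is an independent stationary solution of $d\nu=-\vartheta\nu\,dt+\sigma\,dB$ with $\vartheta,\sigma>0$. Then (a) and (b) hold at every $s$, and (c) at almost every $s$, with $\gamma=3/2$ and the range $q>3/2$.

For these weights, $N(3)=2d_a+1$, while $N(q)=\binom{d_a+2}{2}$ for $3<q\le7/2$. Suppose $d_a\ge2$ and the environment is generic with $d_s\ge\binom{d_a+2}2$. Then the dimension and remainder of TGK both hold for exploratory rollouts, and neither can be improved. One dimension fewer gives error $\delta^{5/2}$. Error $o(\delta^3)$ requires $\binom{d_a+2}2$ dimensions.

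Our last result identifies how wide a network must be to show the behaviour of Theorem 1.

**Theorem 3.** Let $u(t)=f_n^0(s_t)$, with $f^0_n$ as in (3) and $n=n(\delta)$.

(i) If $n\delta\to\infty$, all conclusions of Theorem 1 hold.

(ii) If $n\delta\to0$, then $\dim_q(s)\le qd_a+1$ for all $s$ and all $q>0$.

The proofs are completed in Appendix E. They have four steps.

1. We expand the rollout around a polynomial action, in coordinates indexed by Lyndon words (Appendix B).
2. We show that a Brownian or integrated Brownian perturbation makes these coordinates avoid every algebraic hypersurface. This gives the lower bound, and matching moments gives the upper bound (Appendix C).
3. We show that the gradient of a trained ReLU policy is locally Brownian, and that its rescaled increments are asymptotically independent of the outcome of training (Appendix D).
4. We show that training cannot select degenerate values of the action and its derivative on a set of states of positive measure (Appendix D).

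## 5 Examples

Part (b) needs no genericity, so it can be applied by computing brackets. We use the ReLU weights.

**A nonholonomic integrator.** Let $\dot x_i=u_i$ and $\dot y_{ij}=x_iu_j$ for $i<j$, so that $d_s=\binom{d_a+1}2$. The brackets $[h_i,h_j]=\partial/\partial y_{ij}$ have weight $5$. Together with the $h_i$ they span the state space. Hence no model of dimension below $d_s$ achieves error $o(\delta^5)$.

**Commuting actuators.** Let $\dot x_i=u_i$ and $\dot y_{ij}=x_ix_j$ for $i\le j$. The control fields are constant, and the drift resembles a Coriolis term. The brackets $[h_i,[g,h_j]]$ have weight $6$ and span the $y$ directions. Error $o(\delta^6)$ requires all $d_a+\binom{d_a+1}2$ dimensions.

**Linear environments.** If $\dot s=As+Hu$, then

$$s_t=e^{tA}s+\sum_{j\ge0}A^jH\int_0^t\frac{(t-l)^j}{j!}u(l)\,dl .$$

Truncating both series gives $\dim_q\le qd_a+1$. The superlinear growth therefore cannot appear in the linear toy environment of TGK.

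## 6 Discussion

For wide ReLU policies, linear dependence on the action dimension holds up to accuracy $\delta^5$ and generically fails beyond it. Depth and kernel-regime training leave the exact dimension unchanged. Width matters, and by Theorem 3 it is the wider network that attains more dimensions. None of this contradicts the theorem of TGK, which concerns smooth activations and noise-free rollouts.

Like their result, ours is local in time, and its constants depend on the environment. The lower bound concerns the models of Definition 1, and the ReLU proofs use the bias input. Theorem 3 covers initialisation only. We do not treat trained finite networks or training with feature learning. Related work is discussed in Appendix F.

# Appendix

## A Counting Brackets

*Proof of Lemma 1.* (i) In (2), a term with $j\ge1$ has degree $j$ in $d_a$ and a positive leading coefficient. The largest admissible $j$ is $\lceil q/\gamma\rceil-1$.

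(ii) Let $W(q)$ count all words of weight less than $q$, including the empty word. It vanishes for $q\le0$, and for $q>0$,

$$W(q)=1+W(q-1)+d_aW(q-\gamma).$$

Thus $W(q)+1/d_a$ and $\lambda^q$ satisfy the same homogeneous recursion. They are comparable on $(-\gamma,0]$, and hence for all $q>0$. Every nonempty word is a power of a rotation of a Lyndon word, so $N(q)\le W(q)\le1+q^2N(q)$. Both claims follow.

(iii) Bracketing strictly increases weight, so the span of $\{\beta_k:k>d_s\}$ is an ideal. The quotient is a nilpotent Lie algebra of dimension $d_s$. On its simply connected group, in exponential coordinates, the generators give polynomial left-invariant fields $X_i^*$. The fields $X^*_{\beta_1},\dots,X^*_{\beta_{d_s}}$ form a frame everywhere. Let $D$ bound the degrees of the $X_i^*$.

Fix $s$. The determinant of the first $d_s$ brackets of a perturbed environment at $s$ is a polynomial in the coefficients of the perturbation. It is nonzero, because along $X_i+tX_i^*$ its leading coefficient in $t$ is the determinant of that frame. It therefore vanishes only on a null set of perturbations. Fubini's theorem completes the proof. ∎

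## B Weighted Lie Series

Write $\gamma=m+3/2$ with $m\in\{0,1\}$. For $a=(a_0,\dots,a_m)\in\mathbb R^{(m+1)d_a}$, let $p_a(t)=\sum_ja_jt^j$. We consider actions $u=p_a+v$. With $v_0\equiv1$, define

$$I_{i_1\cdots i_k}(t,v)=\int_{0<t_1<\dots<t_k<t}v_{i_1}(t_1)\cdots v_{i_k}(t_k)\,dt_1\cdots dt_k,\qquad I_\emptyset=1 .$$

The *shuffle product* of two words is the sum of all their interleavings. Splitting the domain of integration shows that $w\mapsto I_w$ turns shuffle products into ordinary products. We use two classical theorems, both in Reutenauer (1993).

- **Radford's theorem.** Under the shuffle product, the span of all words is the free commutative algebra on the Lyndon words.
- **Ree's theorem.** If $\beta$ is a Lie polynomial, the coefficient map $w\mapsto\langle e^\beta,w\rangle$ is multiplicative for the shuffle product.

By Radford's theorem, each word $w$ is a unique shuffle polynomial $Q_w$ in the Lyndon words $\ell$. Hence $I_w=Q_w((I_\ell)_\ell)$. Shuffling adds weights, so $Q_w$ involves only words with $\|\ell\|\le\|w\|$.

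On functions of $(t,x)$, put

$$Y_0=\partial_t+X_0+\sum_ip_{a,i}(t)X_i,\qquad Y_i=X_i\quad(i\ge1).$$

Let $c_{i_1\cdots i_k}(x,a)=(Y_{i_1}\cdots Y_{i_k}x)|_{t=0}$, with $c_\emptyset=x$. For $\omega\in\frac12\mathbb N$, define

$$F_\omega(x,a,z)=\sum_{\|w\|\le\omega}c_w(x,a)\,Q_w(z),\qquad z=(z_\ell)_{\|\ell\|\le\omega}.$$

This is a polynomial in $(a,z)$ whose coefficients are smooth in $x$.

**Lemma 2.** Fix $s,\omega,\rho$.

(i) Uniformly over $|a|\le\rho$, $t\le\delta$ and $\sup_{[0,t]}|v|\le\rho\delta^{\gamma-1}$,

$$s_t=F_\omega\big(s,a,(I_\ell(t,v))_\ell\big)+O(\delta^{\omega+1/2}).$$

(ii) The image of $D_zF_\omega(s,0,0)$ contains the value at $s$ of every bracket of weight at most $\omega$.

*Proof.* (i) The action is bounded, so for small $\delta$ the rollout is not stopped. Every smooth $\phi$ satisfies

$$\frac d{dt}\phi(t,s_t)=\sum_{i\ge0}v_i(t)\,(Y_i\phi)(t,s_t).$$

Iterating this identity expresses $s_t$ as $\sum_w c_w(s,a)I_w(t,v)$ over words of length at most $\lceil\omega\rceil$, with remainder $O(\delta^{\lceil\omega\rceil+1})$. This sum includes all words of weight at most $\omega$. We have $|I_w|\le C\delta^{\|w\|}$, and all weights lie in $\frac12\mathbb N$. The other words therefore contribute $O(\delta^{\omega+1/2})$.

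(ii) Let $\beta$ be such a bracket, and set $z_\ell(\varepsilon)=\langle e^{\varepsilon\beta},\ell\rangle$. Ree's theorem gives $Q_w(z(\varepsilon))=\langle e^{\varepsilon\beta},w\rangle$. Since $c_{i_1\cdots i_k}(s,0)=(X_{i_1}\cdots X_{i_k}x)(s)$,

$$\frac d{d\varepsilon}\Big|_{0}F_\omega(s,0,z(\varepsilon))=\sum_w\langle\beta,w\rangle\,c_w(s,0)=X_\beta(s).\qquad∎$$

## C The Dimension of Rough Rollouts

Let $B^{(0)}$ be standard Brownian motion in $\mathbb R^{d_a}$, and let $B^{(1)}_t=\int_0^tB_l^{(0)}dl$.

**Definition 3.** Random actions on $[0,\delta]$ are *$m$-rough* if they can be written as $u=p_{a_\delta}+v$ so that, with $v_\delta(t)=\delta^{1-\gamma}v(\delta t)$,

$$(a_\delta,v_\delta)\Rightarrow(a,\kappa B^{(m)})\quad\text{in }\mathbb R^{(m+1)d_a}\times C([0,1];\mathbb R^{d_a}).$$

Here $\kappa\ge0$ is random, and $B^{(m)}$ is independent of $(a,\kappa)$. The actions are also *regular* if the following hold.

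- (R1) Either $a_\delta$ does not depend on $\delta$, or $a$ has a density.
- (R2) Almost surely $\kappa>0$.
- (R3) For every $\omega$, each minor of $D_zF_\omega(s,\cdot,0)$ that is nonzero at $0$ is almost surely nonzero at $a$.

**Proposition 3.** For $m$-rough actions, conclusion (a) of Theorem 1 holds with $\gamma=m+3/2$ for all $q>2m+3/2$. If the actions are regular, conclusion (b) holds as well.

We first show that the limiting coordinates satisfy no polynomial relation.

**Lemma 4.** Let $\kappa>0$ be constant and let $Z=(I_\ell(U,\kappa B^{(m)}))_{\|\ell\|\le\omega}$. For every nonzero polynomial $P$, we have $P(Z)\ne0$ almost surely.

*Proof.* By Radford's theorem, $P((I_\ell)_\ell)=\sum_wb_wI_w$, a finite sum with some $b_w\ne0$. Let $j$ be the largest number of nonzero letters in a word with $b_w\neq0$. Let $I^{\rm top}$ be the part of the sum with exactly $j$ nonzero letters.

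The functional $I^{\rm top}$ is not identically zero. To see this, let $k$ be the length of one of its words. Let $v$ take the constant values $y^1,\dots,y^k$ for successive durations $t_1,\dots,t_k$. Then $I^{\rm top}(t_1+\dots+t_k,v)$ is a polynomial in the durations. Its coefficient of $t_1\cdots t_k$ is

$$\sum_w b_w\,y^1_{w_1}\cdots y^k_{w_k},\qquad y_0^i=1,$$

where the sum is over the words of $I^{\rm top}$ of length $k$. Distinct words give distinct monomials in $y$, so this is nonzero for some $y$. Thus $I^{\rm top}(t_0,v)\ne0$ for some $t_0<1$ and some $v$.

The functional is continuous in $v\in L^1[0,1]$, and polynomials divisible by $t^{m+1}$ are dense in that space. Choose such a nonzero $\psi$ with $I^{\rm top}(t_0,\psi)\ne0$. Then $t\mapsto I^{\rm top}(t,\psi)$ is a nonzero polynomial, so $I^{\rm top}(U,\psi)\ne0$ almost surely.

The function $\psi$ belongs to the Cameron–Martin space of $B^{(m)}$. We may therefore write $\kappa B^{(m)}=B^\perp+\alpha\psi$, where $\alpha$ is a nondegenerate scalar Gaussian independent of $B^\perp$. Given $(U,B^\perp)$, the value $P(Z)$ is a polynomial in $\alpha$ whose coefficient of $\alpha^j$ is $I^{\rm top}(U,\psi)$. It vanishes with probability zero. ∎

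*Proof of Proposition 3, upper bound.* Let $\omega$ be the largest element of $\frac12\mathbb N$ below $q$. Then $\omega+\frac12\ge q$ and $\omega\ge2m+\frac32$, and $z$ has $N(q)$ coordinates.

Put $t=\delta U$. Let $p_b$ be the $L^2[0,t]$ projection of $v$ onto the polynomials of degree at most $m$. Rescaling to $[0,1]$ gives $|b_j|\le Ct^{-j}\sup|v|$. Hence $a_\delta+b=O_P(1)$, and $\tilde v=v-p_b$ satisfies $\sup_{[0,t]}|\tilde v|=O_P(\delta^{\gamma-1})$.

For $0\le j\le m$ and $1\le i\le d_a$, the word $0^ji$ is Lyndon and has weight at most $\omega$. By orthogonality,

$$I_{0^ji}(t,\tilde v)=\frac1{j!}\int_0^tl^j\,\tilde v_i(l)\,dl=0 .$$

Apply Lemma 2(i) to $u=p_{a_\delta+b}+\tilde v$. It places $S_\delta$ within $O_P(\delta^q)$ of

$$M=\big\{F_\omega(s,a,z):\ a\in\mathbb R^{(m+1)d_a},\ z_{0^ji}=0\text{ for }j\le m,\ i\ge1\big\}.$$

The number of deleted coordinates equals the number of coordinates of $a$. So $M$ is a polynomial image of $\mathbb R^{N(q)}$, and it is semialgebraic of dimension at most $N(q)$.

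*Lower bound.* We may assume $\omega\in\frac12\mathbb N$.

**Step 1: reduction to a polynomial equation.** It suffices to treat semialgebraic models. Indeed, $S_\delta-s=O_P(\delta)$, so the claim is immediate for a fixed manifold that misses $s$. A manifold through $s$ is locally a graph. Replacing the graphing function by its Taylor polynomial of degree $\lceil\omega\rceil$ changes the distance to $S_\delta$ by $o_P(\delta^\omega)$.

By Lemma 2(ii), some $(k+1)\times(k+1)$ minor $\Delta(a)$ of $D_zF_\omega(s,a,0)$ has $\Delta(0)\ne0$. Let $\Pi:\mathbb R^{d_s}\to\mathbb R^{k+1}$ select its rows, and put $H_a=\Pi F_\omega(s,a,\cdot)$.

By the Tarski–Seidenberg theorem, $\Pi M_\delta$ is described by sign conditions on boundedly many polynomials of bounded degree. It has empty interior. It therefore lies in the zero set of the product $P_\delta$ of those defining polynomials that are not identically zero. Define

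$$\Lambda_\delta=\operatorname{diag}(\delta^{\|\ell\|}),\qquad R_\delta(a,z)=P_\delta\big(H_a(\Lambda_\delta z)\big),\qquad Z_\delta=(I_\ell(U,v_\delta))_\ell .$$

The polynomials $R_\delta$ have bounded degree. If $\Delta(a)\ne0$, then $H_a$ is a submersion at $0$, so $R_\delta(a,\cdot)\not\equiv0$. Scaling gives $\Lambda_\delta Z_\delta=(I_\ell(\delta U,v))_\ell$. Roughness gives $(a_\delta,Z_\delta)\Rightarrow(a,Z)$, where $Z=(I_\ell(U,\kappa B^{(m)}))_\ell$.

**Step 2: a nearby model forces a small polynomial value.** Consider the event

$$|a_\delta|\le\rho,\qquad\sup|v_\delta|\le\rho,\qquad|\Delta(a_\delta)|\ge1/\rho .$$

By tightness and (R3), its probability is arbitrarily close to one for large $\rho$ and small $\delta$. Constants in this step may depend on $\rho$.

On this event, suppose $\operatorname{dist}(S_\delta,M_\delta)\le\varepsilon_\delta\delta^\omega$. By Lemma 2(i), the point $H_{a_\delta}(\Lambda_\delta Z_\delta)$ is within $\varepsilon'_\delta\delta^\omega$ of a zero $y$ of $P_\delta$, where $\varepsilon'_\delta=\varepsilon_\delta+C\delta^{1/2}$.

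The inverse function theorem applies near $z=0$ in the $k+1$ variables of the minor, uniformly over the compact set of allowed $a$. It gives $y=H_{a_\delta}(z')$ with $|z'-\Lambda_\delta Z_\delta|\le C\varepsilon'_\delta\delta^\omega$. Since $\|\Lambda_\delta^{-1}\|\le\delta^{-\omega}$, the polynomial $R_\delta(a_\delta,\cdot)$ has a zero within $C\varepsilon_\delta'$ of the bounded vector $Z_\delta$. Hence

$$|R_\delta(a_\delta,Z_\delta)|\le C\varepsilon'_\delta\,\|R_\delta(a_\delta,\cdot)\|, \tag{5}$$

where the norm is the Euclidean norm of the coefficients.

**Step 3: the probability of (5) tends to zero.** It is enough to find, in every sequence $\delta\to0$, a subsequence along which this holds.

Suppose first that $a$ has a density. Normalise $R_\delta$ as a polynomial in $(a,z)$, and pass to a subsequence converging to some $R\ne0$. Almost surely $R(a,\cdot)\not\equiv0$. Conditioning on $(a,\kappa)$ and applying (R2) and Lemma 4 gives $R(a,Z)\ne0$ almost surely. The left side of (5) converges in law to $|R(a,Z)|$, and the right side tends to zero in probability.

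Now suppose that $a_\delta=a$ is fixed, with an arbitrary law. Along a subsequence we can write

$$R_\delta=\sum_{j=1}^J\lambda_{j,\delta}R^{j},\qquad\lambda_{j,\delta}>0,\qquad\lambda_{j+1,\delta}/\lambda_{j,\delta}\to0,$$

with fixed polynomials $R^j$. To obtain this, take a limit $R^1$ of $R_\delta/\|R_\delta\|$, subtract the component along $R^1$, and repeat. Stop when the remainder vanishes along a subsequence. This must happen, because the dimension drops at each step.

For a given $a$ with $\Delta(a)\neq0$, the first $j$ with $R^j(a,\cdot)\not\equiv0$ dominates the sum. Thus $R_\delta(a,\cdot)/\|R_\delta(a,\cdot)\|$ converges to a unit-norm polynomial $\hat R_a$, which is a Borel function of $a$. Because the law of $a$ is fixed, Lusin's theorem upgrades $(a,Z_\delta)\Rightarrow(a,Z)$ to $(\hat R_a,Z_\delta)\Rightarrow(\hat R_a,Z)$. Therefore

$$\frac{R_\delta(a,Z_\delta)}{\|R_\delta(a,\cdot)\|}\Rightarrow\hat R_a(Z).$$

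The limit is almost surely nonzero, by (R2) and Lemma 4 applied conditionally on $(a,\kappa)$. So the probability of (5) tends to zero in this case too. Letting $\rho\to\infty$ proves the limit in (b).

Finally, suppose $k<r(q,s)$. Apply this limit with $\omega$ the largest element of $\frac12\mathbb N$ below $q$, and with $\varepsilon_\delta=\delta^{(q-\omega)/2}$. It rules out error $O_P(\delta^q)$, so $\dim_q(s)\ge r(q,s)$. ∎

## D Local Statistics of a Trained ReLU Policy

### D.1 The Kernels Near the Diagonal

The recursion in Section 3.1 gives

$$\cos\theta_1=1-\frac{\theta^2}2+\frac{\theta^3}{3\pi}+O(\theta^4).$$

Take a square root in $2\sin^2(\theta_1/2)=1-\cos\theta_1$. This shows that $\theta_1$ extends analytically across $\theta=0$, with $\theta_1=\theta-\theta^2/(3\pi)+O(\theta^3)$. It is also analytic on $(0,\pi)$, where its values lie in $(0,\pi/2)$. Thus every $\theta_l$ is analytic on $[0,\pi)$, and

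$$\cos\theta_L=1-\frac{\theta^2}2+\frac{L\theta^3}{3\pi}+O(\theta^4). \tag{6}$$

The function $\phi=\theta(x,y)^2$ is the squared geodesic distance on an open hemisphere, written in a smooth chart. It is therefore smooth, and comparable to $|x-y|^2$ on compact sets. Differentiating $\theta=\sqrt\phi$ gives, on compact sets and for $x\ne y$,

$$|D_x\Theta(x,y)|\le C,\qquad|D_x^2\Theta(x,y)|\le C/|x-y|. \tag{7}$$

Separating even and odd powers in (6) gives $K=K_1+K_2\,\phi^{3/2}$ near the diagonal, where $K_1,K_2$ are smooth and $K_2(s,s)>0$. In particular, $K$ is $C^2$. We have

$$\partial_x\partial_y^\top\phi^{3/2}=\tfrac32\phi^{1/2}\,\partial_x\partial_y^\top\phi+\tfrac34\phi^{-1/2}\,\partial_x\phi\,\partial_y\phi^\top .$$

Let $\Gamma\succ0$ be the spherical metric at $s$, and put $|\xi|_\Gamma=(\xi^\top\Gamma\xi)^{1/2}$. For $x,y$ within $O(\delta)$ of $s$, we have $\phi=|x-y|_\Gamma^2(1+O(\delta))$, with the corresponding expansions for its first two derivatives. Hence

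$$\partial_x\partial_y^\top K=\partial_x\partial_y^\top K_1-\Sigma(x-y)+O(\delta|x-y|), \tag{8}$$

where

$$\Sigma(\xi)=3K_2(s,s)\Big(|\xi|_\Gamma\,\Gamma+\frac{\Gamma\xi\xi^\top\Gamma}{|\xi|_\Gamma}\Big),\qquad\Sigma(0)=0 .$$

Note that $\Sigma(t\xi)=|t|\Sigma(\xi)$, and that $\Sigma(\xi)\succ0$ for $\xi\ne0$.

Equation (8) gives $\mathbb E|Df^0(x)-Df^0(y)|^2\le C|x-y|$ locally, for the mean-square derivative. By Gaussianity and Kolmogorov's criterion, we may take $f^0$ to be $C^1$.

### D.2 The Gradient Is Locally Brownian

Fix $s$ and define

$$G_\delta(\xi)=\delta^{-1/2}\big(Df^0(s+\delta\xi)-Df^0(s)\big).$$

**Lemma 5.** For every random vector $\zeta$ on the same probability space as $f^0$, we have $(\zeta,G_\delta)\Rightarrow(\zeta,G)$ in the topology of locally uniform convergence. The limit $G$ is independent of $\zeta$. Its rows are independent continuous centred Gaussian fields with covariance

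$$\Sigma(\xi)+\Sigma(\xi')-\Sigma(\xi-\xi').$$

In particular, each row of $t\mapsto G(te)$, $t\ge0$, is a Brownian motion with covariance matrix $2\Sigma(e)$.

*Proof.* By (8), the covariances converge to the stated limit, since $K_1$ contributes only $O(\delta)$. Also $\mathbb E|G_\delta(\xi)-G_\delta(\xi')|^2\le C|\xi-\xi'|$ on bounded sets, which gives tightness.

Because $K$ is $C^2$, the covariance of $G_\delta(\xi)$ with any fixed $f^0(y)$ is $O(\delta^{1/2})$. Joint Gaussianity then gives

$$\mathbb E[\chi(G_\delta)\,Y]\to\mathbb E\chi(G)\;\mathbb EY$$

for bounded continuous $\chi$, whenever $Y$ is a bounded continuous function of finitely many values of $f^0$. Such $Y$ are dense in $L^1(\sigma(f^0))$, so the limit holds on that whole space. Conditioning on $f^0$ extends it to every integrable $Y$. ∎

**Lemma 6.** The trained part $T$ is locally Lipschitz, and it is differentiable outside the countable set of atoms of $\mu$. For almost every $s$, almost surely $s$ is not an atom and there is a finite random $C_s$ with

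$$|DT(x)-DT(s)|\le C_s|x-s|$$

for all non-atoms $x$ with $|x-s|\le1$.

*Proof.* The first statement follows from (7) and dominated convergence.

Since $d_s\ge2$, the function $V(s)=\int|s-y|^{-1}|\mu|(dy)$ is locally integrable. By Fubini's theorem, for almost every $s$ it is almost surely finite. For $y\notin\{x,s\}$ in the support of $\mu$,

$$|D_x\Theta(x,y)-D_x\Theta(s,y)|\le C\,\frac{|x-s|}{|s-y|}.$$

This follows from the second bound in (7) if $|s-y|\ge2|x-s|$, and from the first bound otherwise. Integrating gives the claim with $C_s=CV(s)$. ∎

### D.3 Training Cannot Enforce a Differential Relation

The law of $(f(s),Df(s))$ need not have a density, since $\mu$ is arbitrary. The next lemma is a substitute.

**Lemma 7.** Let $\Psi(x,A,J)$ be a polynomial in $(A,J)\in\mathbb R^{d_a}\times\mathbb R^{d_a\times d_s}$ with coefficients smooth in $x$. For almost every $x$ at which $\Psi(x,\cdot,\cdot)\not\equiv0$,

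$$\Psi(x,f(x),Df(x))\ne0\quad\text{almost surely}.$$

*Proof.* Write $[\Psi](x)=\Psi(x,f(x),Df(x))$. Let $E_\Psi$ be its zero set in the product of $\mathbb R^{d_s}$ and the probability space. Inclusions below hold up to null sets.

**Step 1: $E_\Psi\subset E_{\partial\Psi/\partial J_{ij}}$.** Let $\mathcal A_x$ be the event that $[\Psi](x)=0$ and $[\partial_J\Psi](x)\ne0$. Fix a unit vector $e$ and a sequence $\delta\to0$. For almost every $x$, Lemma 6 and Taylor's formula give

$$\delta^{-1/2}\big([\Psi](x+\delta e)-[\Psi](x)\big)=\big\langle[\partial_J\Psi](x),G_\delta(e)\big\rangle+o_P(1),$$

with $G_\delta$ based at $x$. Apply Lemma 5 with $\zeta=(\mathbf 1_{\mathcal A_x},[\partial_J\Psi](x))$. The matrix $G(e)$ is a nondegenerate Gaussian independent of $\zeta$, so on $\mathcal A_x$ the limit is almost surely nonzero. Therefore

$$\Pr\big(\mathcal A_x,\ [\Psi](x+\delta e)=0\big)\to0 .$$

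On the other hand, translations are continuous in $L^1_{\rm loc}$. Applying this to the indicator of the zero set of $[\Psi]$ gives, for every ball $\mathcal B$,

$$\int_{\mathcal B}\Pr\big(\mathcal A_x,\ [\Psi](x+\delta e)\ne0\big)\,dx\to0 .$$

Integrating the first limit over $\mathcal B$ and adding the second yields $\int_{\mathcal B}\Pr(\mathcal A_x)\,dx=0$.

**Step 2: if $\Psi$ does not involve $J$, then $E_\Psi\subset E_{\partial\Psi/\partial A_i}$.** In this case $[\Psi]$ is locally Lipschitz, so its gradient vanishes almost everywhere on its zero set. Hence $E_\Psi\subset E_{\Psi'}$, where

$$\Psi'=\partial_{x_1}\Psi+\sum_iJ_{i1}\,\partial_{A_i}\Psi .$$

Now apply Step 1 to $\Psi'$.

**Step 3.** Iterating Step 1 shows that all $J$-derivatives of $\Psi$ vanish almost everywhere on $E_\Psi$. So, writing $\Psi=\sum_\alpha\Psi_\alpha(x,A)J^\alpha$, we have $E_\Psi\subset E_{\Psi_\alpha}$ for every $\alpha$. Iterating Step 2 shows that all $A$-derivatives of every $\Psi_\alpha$ vanish there too. Thus $\Psi(x,\cdot,\cdot)\equiv0$ almost everywhere on $E_\Psi$. Fubini's theorem finishes the proof. ∎

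## E Proof of the Main Results

In a generic environment, $r(q,s)=\min\{d_s,N(q)\}$ for all $q$ at almost every $s$. So (c) follows from (a) and (b). If all the $X_i$ vanish at $s$, then so do all brackets, and (b) is vacuous. By Proposition 3, it remains to prove roughness, and to prove regularity where some $X_i(s)\ne0$.

### E.1 Proof of Theorem 1

Take $s$ as in Lemma 6, and put

$$e=g(s)+h(s)f(s),\qquad a=\big(f(s),\,Df(s)e\big),\qquad v=u-p_a .$$

The policy is locally Lipschitz. Hence $s_t=s+te+O_P(\delta^2)$ and $u(t)=f(s+te)+O_P(\delta^2)$, uniformly for $t\le\delta$. Integrate $Df$ along this segment and apply Lemma 6. Uniformly for $t\le1$, this gives

$$\delta^{-3/2}v(\delta t)=\int_0^tG_\delta(le)\,e\,dl+O_P(\delta^{1/2}). \tag{9}$$

By Lemma 5 with $\zeta=(a,e)$ and the continuous mapping theorem, the actions are $1$-rough with $\kappa^2=2e^\top\Sigma(e)e$. Condition (R1) holds because $a$ does not depend on $\delta$.

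For (R2), apply Lemma 7 to $|g(x)+h(x)A|^2$. This is a nonzero polynomial wherever some $X_i(x)\ne0$. At almost every such state, $e\ne0$ almost surely, and hence $\kappa>0$.

For (R3), let $\Delta(x,a)$ be a minor of $D_zF_\omega(x,a,0)$. Apply Lemma 7 to

$$\Psi(x,A,J)=\Delta\big(x,\,(A,\ J(g(x)+h(x)A))\big).$$

Since $\Psi(x,0,0)=\Delta(x,0)$, this polynomial is nonzero wherever $\Delta(x,0)\neq0$. There are countably many minors, so (R3) holds outside one null set of start states. That set does not depend on the model. ∎

### E.2 Proof of Theorem 2

Put $a=f(s)+\nu_0$. Local Lipschitz continuity gives $u(t)-a=\sigma B_t+O_P(\delta)$, uniformly for $t\le\delta$. The Brownian motion $B$ is independent of $(f,\nu_0)$. By Brownian scaling, the actions are $0$-rough with $\kappa=\sigma$. The vector $a$ has a density, and zero sets of nonzero polynomials are null. So (R1)–(R3) hold at every $s$. ∎

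### E.3 Proof of Theorem 3

(i) Let $w_k$ consist of the first $d_s$ entries of $W_k$. The function

$$Df_n^0(x):=n^{-1/2}\sum_kC_kw_k^\top\mathbf 1\{W_k\cdot\hat x>0\}$$

integrates to $f_n^0$ along every segment. Define $G^n_\delta$ from it as in Appendix D.2. The pair $(f_n^0,Df_n^0)$ has the same covariances as $(f^0,Df^0)$ with $L=1$.

We use the central limit theorem for function classes that change with $n$ (van der Vaart and Wellner, 1996, Theorem 2.11.22). Empirical processes of suitably measurable classes, indexed by a bounded subset of Euclidean space, converge in the supremum norm to a Gaussian process under the following conditions:

- the classes are VC-subgraph with bounded index;
- their envelopes have bounded second moments and satisfy the Lindeberg condition;
- they are equicontinuous in $L^2$, and their covariances converge.

On $|\xi|\le\rho$, each entry of $G_\delta^n$ is such an empirical process. Its functions are a fixed function times the difference between a half-space indicator and a fixed indicator, so the first condition holds. An envelope is

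$$\mathcal E=\delta^{-1/2}|C||w|\,\mathbf 1\{|W\cdot\hat s|\le\rho\delta|w|\}.$$

The bias has a bounded density. Conditioning on $w$ therefore gives $\mathbb E\mathcal E^2=O(1)$ and $\mathbb E\mathcal E^4=O(1/\delta)=o(n)$, which proves the second condition. The third follows from (8).

The covariances of $G_\delta^n$ with $(f_n^0(s),Df_n^0(s))$ are $O(\delta^{1/2})$. Adjoining these finitely many coordinates gives

$$\big(f_n^0(s),Df_n^0(s),G^n_\delta\big)\Rightarrow\big(f^0(s),Df^0(s),G\big),$$

with $G$ independent of the first two entries. In particular, for each fixed $\rho$, the Lipschitz constant of $f_n^0$ on the ball of radius $\rho\delta$ about $s$ is at most $|Df_n^0(s)|+o_P(1)$. The derivation of (9) now applies with $f_n^0$ and $G_\delta^n$. The actions are $1$-rough, with limit $a=(f^0(s),Df^0(s)e)$, where $e=g(s)+h(s)f^0(s)$.

The Gaussian vector $(f^0(s),Df^0(s))$ is nondegenerate. Indeed, its output coordinates are independent, and the variance of $b f_i^0(s)+Df_i^0(s)\xi$ is

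$$\tfrac13\,\mathbb E\Big[\mathbf 1\{W\cdot\hat s>0\}\,\big(W\cdot(b\hat s+(\xi,0))\big)^2\Big].$$

This vanishes only if $b=0$ and $\xi=0$. So if some $X_i(s)\ne0$, then $e\ne0$ almost surely and $a$ has a density. This proves regularity.

(ii) For fixed $\rho$, the probability that some hyperplane $\{W_k\cdot\hat x=0\}$ meets the ball of radius $\rho\delta$ about $s$ is $O(n\delta)\to0$. When none does, the policy is affine on that ball, with coefficients $O_P(1)$. For large $\rho$, the rollout stays in the ball with probability close to one.

The state is then within $O_P(\delta^q)$ of its Taylor polynomial in $t$ of degree $j=\lceil q\rceil-1$. By (1), this is a fixed polynomial in $t$ and $u(0),\dots,u^{(j-1)}(0)$. Its image has dimension at most $jd_a+1\le qd_a+1$. ∎

## F Related Work

The question, the training model and the use of a Lie series for neural rollouts come from TGK, whose result is an upper bound at one accuracy. Tiwari, Kotwal and Konidaris (2026) develop the framework for stochastic environments with tanh networks. Their main result describes training dynamics when $d_s=d_a=1$. Todorov and Sabatelli (2026) give empirical evidence that low-dimensional representations suffice in many RL tasks. We know of no earlier determination of the attained dimension for ReLU policies.

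The roughness of untrained ReLU networks is known. Balduzzi et al. (2017) showed that the gradient of a shallow network with scalar input converges to Brownian motion. Bietti and Bach (2021) analysed deep ReLU kernels through expansions like (6). Holzmüller and Schölpple (2026) extended that analysis to many activations and determined the smoothness of sample paths. Lemma 5 expresses this known roughness as mixing convergence in the sense of Rényi (1958). Lemmas 6 and 7 are what allow us to use it after arbitrary training and inside a feedback loop.

The expansion in Appendix B is the Chen–Fliess series (Fliess, 1981). Weighting drift and control letters differently is standard in local controllability (Sussmann, 1987), and matching integrals of a control is standard in numerical methods (Grüne and Kloeden, 2001). Weighted brackets also govern the shape of control balls (Nagel, Stein and Wainger, 1985) and the small-time behaviour of degenerate diffusions (Ben Arous, 1989; see Földes and Herzog, 2024, for recent work). Theorem 2 is closest to that theory, since the state and noise together form a degenerate diffusion and its weights are the usual parabolic ones. In Theorem 1 there is no driving noise. The roughness comes from a policy that training has made non-Gaussian, and the lower bound holds against curved models that may change with $\delta$.
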